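\documentclass[11pt]{article}

\usepackage{fullpage}
\usepackage{amssymb, amsmath, amsthm}
\usepackage{bm}
\usepackage{enumerate}
\usepackage{booktabs}

\theoremstyle{plain}
\newtheorem{theo}{Theorem}
\newtheorem{lemm}{Lemma}
\newtheorem{coro}{Corollary}

\newcommand{\fb}{\bm{f}}
\newcommand{\gb}{\bar{\bm{g}}}
\newcommand{\pb}{\bm{p}}
\newcommand{\ub}{\bm{u}}
\newcommand{\xb}{\bm{x}}
\newcommand{\zb}{\bm{z}}
\newcommand{\Db}{\bm{D}}
\newcommand{\Pb}{\bm{P}}
\newcommand{\Qb}{\bm{Q}}
\newcommand{\Wb}{\bm{W}}
\newcommand{\one}{\bm{1}}
\newcommand{\LC}{\mathcal{L}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\SmMap}{F_{\mathrm{SM}}}
\newcommand{\NjwMap}{F_{\mathrm{NJW}}}

\title{A Short Analysis of Spectral Clustering by Majority Vote}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Spectral clustering embeds the nodes of a graph by means of $k$ Laplacian eigenvectors
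and groups the resulting points by $k$-means.
Mizutani (2019) proved that, if the graph has a gap of order $k$,
each output cluster is close to a cluster of an optimal partition.
The theorem covers both the embedding of Shi and Malik (2000) and that of Ng et al.\ (2001).
We give a short, self-contained proof of both cases, with smaller constants.
It rests on a trace identity for two projections and on the inequality $(1-t)^2 + t^2 \ge 1/2$.
It needs no singular value decomposition, no volume overlap lemma,
and no estimate of the distance between cluster centers.
\end{abstract}

\section{Introduction}

A spectral algorithm divides the nodes of a graph into $k$ clusters in two stages.
It first turns the nodes into points of $\Real^k$,
typically by the map of Shi and Malik \cite{Shi00} or that of Ng et al.\ \cite{Ng02},
and then runs a $k$-means algorithm on these points.

Peng et al.\ \cite{Pen17} showed that the output is close to a partition of optimal conductance
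when that conductance is much smaller than the $(k+1)$th eigenvalue of the normalized Laplacian.
Kolev and Mehlhorn \cite{Kol16} sharpened the guarantee.
Both analyses require a ratio of order $k^3$ between the two quantities.
Mizutani \cite{Miz19} lowered the requirement to order $k$ and also treated the map of Ng et al.
That proof aligns the eigenvectors with the cluster indicators by a singular value decomposition.
It then obtains a contradiction from a lower bound on the $k$-means cost,
derived through the three cases of the volume overlap lemma of \cite{Pen17}.

The simplest later analysis that we know of is that of Macgregor and Sun \cite{Mac22},
which concerns the map of Shi and Malik.
They give a short proof of the structure theorem,
which compares eigenvectors with cluster indicators.
They then show in four lemmas that the centroids of the optimal clusters are far apart,
and assign each output center to the nearest centroid.
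Tyler and Zanetti \cite{Tyl25} generalize the structure theorem,
and Li et al.\ \cite{Li26} treat normalized embeddings
by combining Mizutani's alignment with the nearest-center assignment.
In all of these works, as in the analysis of block models by Lei and Rinaldo \cite{Lei15},
misplaced nodes are counted by using a lower bound on the distance between centers.

In this paper we prove Mizutani's theorem without such a bound.
We show that the indicator of each optimal cluster is close to a real function
that is constant on the output clusters.
A majority vote inside each output cluster then gives the result,
by an inequality in one real variable.
One argument serves both maps, and no outside result beyond basic linear algebra is used.

Sections \ref{Sec: Preliminaries} and \ref{Sec: Setting} fix the notation and the setting.
Section \ref{Sec: Analysis} states the theorem and derives it from two lemmas,
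which are proved in Section \ref{Sec: Lemmas}.
Section \ref{Sec: Remarks} shows that the total error bound of Macgregor and Sun follows as well.

\section{Preliminaries} \label{Sec: Preliminaries}

Let $G=(V,E)$ be an undirected, unweighted graph on $V = \{1, \ldots, n\}$
with positive degrees $d_v$, and let $1 \le k < n$.
Write $\Db$ for its diagonal matrix of degrees, $\Wb$ for its adjacency matrix,
and $\LC = \Db^{-1/2}(\Db - \Wb)\Db^{-1/2}$ for its {\it normalized Laplacian}.
Fix orthonormal eigenvectors $\fb_1, \ldots, \fb_n$ of $\LC$
with eigenvalues $0 = \lambda_1 \le \cdots \le \lambda_n$.
We assume $\lambda_{k+1} > 0$, as the gap assumption below requires.
Set
\[
 \Pb = [\fb_1, \ldots, \fb_k]^\top \in \Real^{k \times n}.
\]
Since $\Pb\Pb^\top$ is the identity, multiplication by $\Pb^\top$ preserves lengths
and multiplication by $\Pb$ does not increase them.

We write $\one_S$ for the indicator of $S \subseteq V$ and $\triangle$ for symmetric difference.
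The Euclidean and Frobenius norms are $\|\cdot\|_2$ and $\|\cdot\|_F$.
Maps $M : V \to \Real^m$, including real functions, are measured in the degree-weighted norm
\[
 \|M\|_d = \Bigl( \sum_{v \in V} d_v \|M(v)\|_2^2 \Bigr)^{1/2}.
\]
Matrices act on such maps pointwise; for example, $\Pb M$ is the map $v \mapsto \Pb M(v)$.

\section{Spectral Algorithms and Well-Clustered Graphs} \label{Sec: Setting}

\subsection{Spectral Algorithm}

Let $\pb_v$ be column $v$ of $\Pb$. The two {\it spectral embedding maps} are
\[
 \SmMap(v) = \frac{\pb_v}{\sqrt{d_v}}
 \quad \mbox{and} \quad
 \NjwMap(v) = \frac{\pb_v}{\|\pb_v\|_2}.
\]
Here $\pb_v \ne \bm{0}$, because the null vector $\Db^{1/2}\one_V$ of $\LC$ has no zero entry
and lies in the span of $\fb_1, \ldots, \fb_k$.

Let $F$ be either map.
The algorithm of \cite{Pen17, Kol16, Miz19} takes $d_v$ copies of each point $F(v)$
and applies a $k$-means algorithm with approximation ratio $\alpha \ge 1$.
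This returns $k$ groups and $k$ centers such that the sum of squared distances
from the points to their centers is at most $\alpha$ times the smallest possible value.
As in those papers, we make the following assumption.
\begin{description}
 \item[{\normalfont (A)}] Copies belonging to the same node are placed in the same group.
\end{description}
The output is thus a partition $\{A_1, \ldots, A_k\}$ of $V$
with centers $\zb_1, \ldots, \zb_k \in \Real^k$.
Put $Z(v) = \zb_i$ for $v \in A_i$.
The cost of the output is $\|F - Z\|_d^2$, and so
\begin{equation} \label{Exp: kmeans}
 \|F - Z\|_d^2 \le \alpha \|F - M\|_d^2
\end{equation}
for every $M : V \to \Real^k$ that is constant on each part of some $k$-way partition of $V$.

\subsection{Well-Clustered Graphs}

The {\it volume} of $S \subseteq V$ is $\mu(S) = \sum_{v \in S} d_v$.
Let $\partial S$ be the set of edges with exactly one end in $S$.
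A nonempty set $S$ has {\it conductance} $\phi(S) = |\partial S| / \mu(S) \le 1$.
Let $\phi_k(G)$ be the minimum of $\max_j \phi(S_j)$
over the partitions $\{S_1, \ldots, S_k\}$ of $V$ into nonempty sets.
Among the partitions attaining it, those with the least average conductance
are called {\it $\bar{\phi}_k(G)$-optimal}, and this average is denoted by $\bar{\phi}_k(G)$.
The {\it gap assumption} asks that
\[
 \Psi = \lambda_{k+1} / \bar{\phi}_k(G)
\]
be large; we read $1/\Psi$ as $0$ if $\bar{\phi}_k(G) = 0$.
Some papers use $\Upsilon = \lambda_{k+1}/\phi_k(G) \le \Psi$ instead.

From now on, $\{S_1, \ldots, S_k\}$ is a $\bar{\phi}_k(G)$-optimal partition.
Let $\mu_{\max}$ and $\mu_{\min}$ be the largest and smallest of the volumes $\mu(S_j)$,
and let $\beta = \mu_{\max}/\mu_{\min}$.
The {\it normalized indicators}
\[
 \gb_j = \Db^{1/2}\one_{S_j} \big/ \sqrt{\mu(S_j)} \qquad (j = 1, \ldots, k)
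\]
are orthonormal in $\Real^n$.
They satisfy $\gb_j^\top \LC \gb_j = \phi(S_j)$,
since $\one_S^\top (\Db - \Wb) \one_S = |\partial S|$.

\section{Analysis of Spectral Algorithm} \label{Sec: Analysis}

We prove Mizutani's theorem in the following form.

\begin{theo} \label{Theo: Main}
 Let $\{S_1, \ldots, S_k\}$ be $\bar{\phi}_k(G)$-optimal.
 Let $\{A_1, \ldots, A_k\}$ be the output of the spectral algorithm,
 where the $k$-means algorithm has approximation ratio $\alpha$ and satisfies (A).
 Define $\eta$ by
 \begin{enumerate}[{\normalfont (a)}]
  \item $\eta = 16 k \alpha / \Psi$ if $F = \SmMap$;
  \item $\eta = 64 k \alpha \beta / \Psi$ if $F = \NjwMap$.
 \end{enumerate}
 If $\eta < 1$, then $A_1, \ldots, A_k$ can be renumbered so that, for $j = 1, \ldots, k$,
 \[
  \mu(A_j \triangle S_j) \le \eta \, \mu(S_j)
  \quad \mbox{and} \quad
  \phi(A_j) \le \phi(S_j) + 2\eta.
 \]
\end{theo}

This contains Theorem 1 of \cite{Miz19}.
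With $r = k\alpha/\Psi$, part (a) of that theorem assumes $300r \le 1$ and concludes that
$\mu(A_j \triangle S_j) \le 200 r \mu(S_j)$ and $\phi(A_j) \le (1+300r)\phi(S_j) + 300r$;
here we have $\eta = 16r$.
With $r = k\alpha\beta/\Psi$, part (b) assumes $600r \le 1$ and concludes that
$\mu(A_j \triangle S_j) \le 300 r \mu(S_j)$ and $\phi(A_j) \le (1+600r)\phi(S_j) + 600r$;
here we have $\eta = 64r$.
Table \ref{Tab: Proofs} sets our proof beside the two closest ones.

\begin{table}[h]
 \centering
 \small
 \caption{Ingredients of the proofs. The second row refers to Theorem 1 and Lemmas 4.1--4.6
 of \cite{Mac22}, which give relative error $64(1+\alpha)k/\Upsilon$ when this number is below one.}
 \label{Tab: Proofs}
 \begin{tabular}{llll}
  \toprule
  & Maps & Describing the embedding & Matching the clusters \\
  \midrule
  Mizutani & both & near-orthogonality lemma, & volume overlap lemma, \\
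           &      & singular value decomposition & cost bound in three cases \\
  \midrule
  Macgregor and Sun & $\SmMap$ & structure theorem, & four lemmas to separate centers, \\
                    &          & cost lemma & nearest-center assignment \\
  \midrule
  This paper & both & trace identity (Lemma \ref{Lemm: Embedding})
             & majority vote (Lemma \ref{Lemm: Majority}) \\
  \bottomrule
 \end{tabular}
\end{table}

The first lemma says that the embedding, once carried into $\Real^n$ by the isometry $\Pb^\top$,
sends $S_j$ close to a multiple of $\gb_j$ on average.
Because the comparison takes place in $\Real^n$, no rotation has to be found.

\begin{lemm} \label{Lemm: Embedding}
 Define $s_1, \ldots, s_k$ and $\omega$ by
 \begin{enumerate}[{\normalfont (a)}]
  \item $s_j = 1/\sqrt{\mu(S_j)}$ and $\omega = 2k/\Psi$ if $F = \SmMap$;
  \item $s_j = 1$ and $\omega = 8k\mu_{\max}/\Psi$ if $F = \NjwMap$.
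 \end{enumerate}
 Let $H(v) = s_j \gb_j$ for $v \in S_j$. Then $\|\Pb^\top F - H\|_d^2 \le \omega$.
\end{lemm}

For the second lemma, say that $S_j$ {\it wins} $A_i$ if $\mu(A_i \cap S_j) > \mu(A_i \setminus S_j)$.
No output cluster has two winners.
Let $T_j$ be the union of the output clusters that $S_j$ wins.

\begin{lemm} \label{Lemm: Majority}
 If $h : V \to \Real$ is constant on each of $A_1, \ldots, A_k$, then
 $\mu(T_j \triangle S_j) \le 2 \|h - \one_{S_j}\|_d^2$ for every $j$.
\end{lemm}

Both lemmas are proved in Section \ref{Sec: Lemmas}. We now deduce the theorem.

\begin{proof}[(Proof of Theorem \ref{Theo: Main})]
 The map $\Pb H$ is constant on each $S_j$, and $F - \Pb H = \Pb(\Pb^\top F - H)$.
 Hence (\ref{Exp: kmeans}) and Lemma \ref{Lemm: Embedding} give
 $\|F - Z\|_d^2 \le \alpha \|F - \Pb H\|_d^2 \le \alpha\omega$.
 By the triangle inequality,
 \begin{equation} \label{Exp: triangle}
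  \|\Pb^\top Z - H\|_d \le \|Z - F\|_d + \|\Pb^\top F - H\|_d \le 2\sqrt{\alpha\omega}.
 \end{equation}
 Now take components along the orthonormal vectors $\gb_j$.
 We have $\gb_j^\top H = s_j \one_{S_j}$,
 while the real function $h_j = \gb_j^\top \Pb^\top Z / s_j$ is constant on each output cluster.
 Lemma \ref{Lemm: Majority}, Bessel's inequality at each node, and (\ref{Exp: triangle}) yield
 \[
  \sum_{j=1}^k s_j^2 \, \mu(T_j \triangle S_j)
  \le 2 \sum_{j=1}^k s_j^2 \|h_j - \one_{S_j}\|_d^2
  = 2 \sum_{j=1}^k \|\gb_j^\top (\Pb^\top Z - H)\|_d^2
  \le 8\alpha\omega.
 \]
 Insert the values of $s_j$ and $\omega$, and in case (b) divide by $\mu_{\min}$.
 In both cases we obtain
 \begin{equation} \label{Exp: sum}
  \sum_{j=1}^k \frac{\mu(T_j \triangle S_j)}{\mu(S_j)} \le \eta.
 \end{equation}

 An empty $T_j$ would contribute $1 > \eta$ to this sum,
 so each of the $k$ sets $S_j$ wins an output cluster.
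 There are $k$ output clusters and none has two winners, so each $S_j$ wins exactly one.
 Renumber them so that $A_j = T_j$. The first inequality of the theorem follows from (\ref{Exp: sum}).

 For the second, note that $\phi(A_j) \le 1$, that $\mu(S_j) \le \mu(A_j) + \mu(A_j \triangle S_j)$,
 and that every edge of $\partial A_j \setminus \partial S_j$ has an end in $A_j \triangle S_j$.
 Therefore
 \[
  \phi(A_j)\,\mu(S_j)
  \le |\partial A_j| + \mu(A_j \triangle S_j)
  \le |\partial S_j| + 2\mu(A_j \triangle S_j)
  \le \bigl(\phi(S_j) + 2\eta\bigr)\,\mu(S_j). \qedhere
 \]
\end{proof}

\section{Proofs of Lemmas \ref{Lemm: Embedding} and \ref{Lemm: Majority}} \label{Sec: Lemmas}

\begin{proof}[(Proof of Lemma \ref{Lemm: Embedding})]
 \fbox{Part (a)} \
 Expanding the unit vector $\gb_j$ in the eigenvectors of $\LC$ gives
 \begin{equation} \label{Exp: Rayleigh}
  \phi(S_j) = \sum_{\ell=1}^n \lambda_\ell (\fb_\ell^\top \gb_j)^2
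  \ge \lambda_{k+1} \bigl( 1 - \|\Pb \gb_j\|_2^2 \bigr).
 \end{equation}
 Let $\Qb = [\gb_1, \ldots, \gb_k]^\top$.
 The matrices $\Pb^\top \Pb$ and $\Qb^\top \Qb$ are orthogonal projections of rank $k$.
 For $v \in S_j$, their $v$th columns are
 $\Pb^\top \pb_v = \sqrt{d_v}\, \Pb^\top \SmMap(v)$ and
 $\sqrt{d_v/\mu(S_j)}\, \gb_j = \sqrt{d_v}\, H(v)$, respectively. Thus
 \[
  \|\Pb^\top \SmMap - H\|_d^2
  = \|\Pb^\top \Pb - \Qb^\top \Qb\|_F^2
  = 2k - 2\operatorname{tr}(\Pb^\top \Pb \Qb^\top \Qb)
  = 2\sum_{j=1}^k \bigl( 1 - \|\Pb \gb_j\|_2^2 \bigr).
 \]
 By (\ref{Exp: Rayleigh}), this is at most $2\sum_j \phi(S_j)/\lambda_{k+1} = 2k/\Psi$.

 \fbox{Part (b)} \
 For unit vectors $\xb, \ub$ and $t \ge 0$, we have
 $\|\xb - t\xb\|_2 = \bigl|\, \|\ub\|_2 - \|t\xb\|_2 \bigr| \le \|t\xb - \ub\|_2$, and hence
 \begin{equation} \label{Exp: unit}
  \|\xb - \ub\|_2 \le 2\|t\xb - \ub\|_2.
 \end{equation}
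 For $v \in S_j$, apply this with $\xb = \Pb^\top \NjwMap(v)$, $\ub = \gb_j$
 and $t = \|\pb_v\|_2\sqrt{\mu(S_j)/d_v}$ to get
 \[
  \|\Pb^\top \NjwMap(v) - \gb_j\|_2^2
  \le 4\mu(S_j) \Bigl\| \Pb^\top \SmMap(v) - \gb_j \big/ \sqrt{\mu(S_j)} \Bigr\|_2^2.
 \]
 Multiply by $d_v$ and sum over all nodes.
 By part (a), the total is at most $4\mu_{\max} \cdot 2k/\Psi$.
\end{proof}

\begin{proof}[(Proof of Lemma \ref{Lemm: Majority})]
 Fix $i$. Let $a = \mu(A_i \cap S_j)$ and $b = \mu(A_i \setminus S_j)$,
 and let $h$ equal $t$ on $A_i$.
 The part of $T_j \triangle S_j$ inside $A_i$ is $A_i \setminus S_j$ if $a > b$,
 and $A_i \cap S_j$ otherwise, so its volume is $\min\{a,b\}$.
 Since $(1-t)^2 + t^2 \ge 1/2$,
 \[
  \min\{a,b\} \le 2\bigl( a(1-t)^2 + b t^2 \bigr)
  = 2\sum_{v \in A_i} d_v \bigl( h(v) - \one_{S_j}(v) \bigr)^2.
 \]
 Summing over $i$ proves the lemma.
\end{proof}

This completes the proof of Theorem \ref{Theo: Main}.
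Several of its steps have earlier sources.
Inequality (\ref{Exp: Rayleigh}) is taken from Peng et al.\ \cite{Pen17},
and (\ref{Exp: unit}), with its use for $\NjwMap$, from Lemmas 1 and 2 of \cite{Miz19}.
Comparing a partition with an eigenspace through their projections
goes back to Bach and Jordan \cite{Bac03}.
Meil\u{a} \cite{Mei12, Mei19} used this viewpoint to bound the misclassification distance
between good clusterings,
and the trace identity is a form of the computation in Theorem 1 of \cite{Mac22}.
Step (\ref{Exp: triangle}) is standard for approximate $k$-means; see \cite{Lei15}.
The comparison of $\partial A_j$ with $\partial S_j$ appears in \cite{Kol16}.
Measuring the error through unions of output clusters, as in (\ref{Exp: sum}),
follows Lemma 4.6 of \cite{Mac22}, where the unions are defined by nearest centers.
Labeling clusters by majority and then counting is also a familiar device;
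see, for instance, Appendix D.3 of \cite{MFM26}.
What we add is the reduction to the one-dimensional Lemma \ref{Lemm: Majority}.
It bounds both the nodes that $S_j$ loses and those that it gains on the scale of $S_j$ alone,
so the centers of two clusters never have to be compared.

\section{Concluding Remarks} \label{Sec: Remarks}

We have obtained both parts of Mizutani's theorem from inequality (\ref{Exp: sum}).
The condition $\eta < 1$ played no part in deriving that inequality,
so it also gives a bound when the gap is too small for every cluster to be recovered.

\begin{coro} \label{Coro: Total}
 In the setting of Theorem \ref{Theo: Main}, but with no condition on $\eta$,
 the output clusters can be renumbered so that
 $\sum_{j=1}^k \mu(A_j \triangle S_j) \le 4\eta\,\mu_{\max}$.
\end{coro}
\begin{proof}
 Let $J_0$, $J_1$ and $J_2$ be the sets of indices $j$ for which $S_j$ wins
 no output cluster, exactly one, and at least two, respectively.
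 Then $|J_1| + 2|J_2| \le k$, so $|J_2| \le |J_0|$.
 Renumber so that $A_j = T_j$ for $j \in J_1$.
 Each index in $J_0$ contributes $1$ to the sum in (\ref{Exp: sum}), and hence
 \[
  \sum_{j=1}^k \frac{\mu(S_j \setminus A_j)}{\mu(S_j)}
  \le \sum_{j \in J_1} \frac{\mu(T_j \triangle S_j)}{\mu(S_j)} + 2|J_0| \le 2\eta.
 \]
 Finally, $\sum_j \mu(A_j \triangle S_j) = 2\sum_j \mu(S_j \setminus A_j)$,
 because both families are partitions of $V$.
\end{proof}

The optimality of $\{S_1, \ldots, S_k\}$ was used only through the bound
$\sum_j \phi(S_j)/\lambda_{k+1} \le k/\Psi$.
All of our statements therefore hold for any partition attaining $\phi_k(G)$,
with $\Upsilon$ in place of $\Psi$.
For $F = \SmMap$ and $\mu_{\max} \le 2\mu(V)/k$,
Corollary \ref{Coro: Total} then bounds the total error by $128\alpha\,\mu(V)/\Upsilon$.
This recovers Theorem 2 of Macgregor and Sun \cite{Mac22},
whose bound for almost balanced clusters is $2176(1+\alpha)\mu(V)/\Upsilon$.

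Our proof relies on the weights $d_v$ in the $k$-means cost.
It does not address the question, raised in \cite{Miz19},
of whether a comparable guarantee holds when each node contributes a single point.

\end{document}
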